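# A Tverberg-Type Theorem for Quadratic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that for any $k$ quadratic or Hermitian forms in $n$ variables there are $r$ mutually orthogonal nonzero subspaces of equal dimension on which each form has the same trace, provided $n\ge C(r+\sqrt{rk}\,\ln^3 n)$. For $r\ge 2$ this is sharp up to the constant and the logarithmic factor. Tverberg's theorem would require about $rk$ variables. We also prove that the forms are simultaneously proportional to the standard form on a subspace of dimension $a$, provided $n\ge Ck(a+\ln^3n)$, and that for vectorial forms $k$ can be replaced by $\sqrt k$. These two bounds are sharp up to constants when $a\ge\ln^3n$. A consequence is an analogue of Turán's theorem for the entanglement-assisted zero-error capacity of a quantum channel. The proof combines a balanced position for a space of forms with a Lipschitz fixed point argument on Gaussian space.

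## 1. Introduction. Main Results

Let $Q_1,\dots,Q_k$ be Hermitian $n\times n$ matrices over $\mathbb F=\mathbb R$ or $\mathbb C$ (over $\mathbb R$, "Hermitian" means symmetric). A *state* is a positive semidefinite matrix $X$ of trace 1. Its *image* is the point $(\operatorname{tr}Q_1X,\dots,\operatorname{tr}Q_kX)\in\mathbb R^k$. We ask how large $n$ must be to guarantee $r$ states with mutually orthogonal ranges and a common image.

If only diagonal states are allowed, the answer is given by Tverberg's theorem [16]: $n=(r-1)(k+1)+1$. There is a reason to expect that general states do much better. Barvinok [2] proved that every point in the convex hull of the image of a quadratic map $\mathbb R^n\to\mathbb R^k$ is a sum of at most $\sqrt{2k}$ points of the image. Thus the number $k$ in Carathéodory's theorem shrinks to the order of $\sqrt k$. The same happens to Radon's theorem. If $n(n+1)/2>k+1$, some nonzero Hermitian matrix is orthogonal to $I,Q_1,\dots,Q_k$, and its normalized positive and negative parts solve our problem for $r=2$. For $r\ge3$ the problem is no longer linear.

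We treat it as a special case of a problem about the vectorial forms of [2].

**(1.1) Vectorial Forms.** A Hermitian $n\times n$ matrix $Q$ defines a form on the space $\mathbb F^{n\times d}$ of $n\times d$ matrices by

$$q(V,W)=\operatorname{tr}V^*QW.$$

If the columns of $V$ are orthonormal, then $q(V,V)$ is the trace of the restriction of $Q$ to their span. We write $q_b$ for the form defined by $Q_b$. The letter $C$ denotes absolute constants, and $A\lesssim B$ means $A\le CB$.

Our main result is the following.

**(1.2) Theorem.** *There is an absolute constant $C$ with the following property. Let $k,r,a,d,n$ be positive integers such that*

$$n\ \ge\ C\Big(d\,(ra+\ln^3n)+\frac kd\,(a+\ln^3n)\Big).\tag{1.2.1}$$

*Then for any Hermitian $n\times n$ matrices $Q_1,\dots,Q_k$ there are real numbers $x_1,\dots,x_k$ and matrices $V_{\ell i}\in\mathbb F^{n\times d}$, $1\le \ell\le r$, $1\le i\le a$, whose $rad$ columns together form an orthonormal system, such that*

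$$q_b(V_{\ell i},V_{\ell j})=x_b\,\delta_{ij}\qquad\text{for all } b,\ell,i,j.\tag{1.2.2}$$

In geometric terms, the vectorial quadratic map $\mathbb F^{n\times d}\to\mathbb R^k$ takes one and the same value on the unit spheres of $r$ orthogonal $a$-dimensional subspaces. No assumption is made about the forms. Nevertheless, (1.2.1) is close to what a count of parameters requires for generic forms.

**(1.3) Proposition.** *Suppose that $ra\ge2$ and that the conclusion of Theorem 1.2 holds for all $Q_1,\dots,Q_k$. Then $n\ge rad$ and $n\ge ka/(4d)$.*

So for $ra\ge 2$ the bound (1.2.1) is sharp up to a factor $O(\ln^3n)$. It is sharp up to an absolute constant when $a\ge\ln^3n$.

We now specialize the parameters. First we return to the opening question.

**(1.4) Corollary.** *If $n\ge C(r+\sqrt{rk}\,\ln^3n)$, then there are $r$ states with mutually orthogonal ranges and a common image. They can be chosen to be normalized projections of equal rank.*

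*Proof.* Take $a=1$ and $d=\lceil\sqrt{k/r}\,\rceil$ in Theorem 1.2, and put $X_\ell=V_{\ell1}V_{\ell1}^*/d$. ∎

Even if the states may have arbitrary ranks and spectra, generic forms require $n\ge r$ and $n(n+1)\ge(r-1)k$; see (4.1). For $r\ge2$ the quadratic Tverberg number is therefore $r+\sqrt{rk}$, up to the logarithmic factor.

**(1.5) Corollary.** *If $n\ge Ck(a+\ln^3n)$, then there is an $a$-dimensional subspace of $\mathbb F^n$ on which every $Q_b$ is a multiple of the standard form.*

*Proof.* Take $r=d=1$. ∎

For example, any $k$ concentric ellipsoids in $\mathbb R^n$ have spherical sections by a common subspace of dimension at least $n/(Ck)$, as long as $n/k\ge C\ln^3n$. Topological results on the real problem are due to Dol'nikov and Karasev [6].

Over $\mathbb C$, such subspaces are quantum error-correcting codes [12]. There the best general bound known to us is quadratic in $k$. Knill, Laflamme, and Viola [13] derived it from Tverberg's theorem, and Li and Poon [14] give it in the form $n\ge(a-1)(k+1)^2$; see also Weaver [17]. Corollary 1.5 and Proposition 1.3 show that the true order is $ak$ when $a\ge\ln^3n$.

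If $d$ may be chosen freely, the square root of [2] reappears.

**(1.6) Corollary.** *Let $d=\lceil\sqrt k\,\rceil$ and $n\ge C\sqrt k\,(a+\ln^3n)$. Then there are $V_1,\dots,V_a\in\mathbb F^{n\times d}$ and real numbers $x_b$ such that $V_i^*V_j=\delta_{ij}I_d$ and $q_b(V_i,V_j)=x_b\delta_{ij}$ for all $b,i,j$.*

*Proof.* Take $r=1$. ∎

By Proposition 1.3, for $a\ge2$ no choice of $d$ works for all forms unless $n\ge a\sqrt k/2$.

The dimension $d$ can be interpreted as an amount of entanglement. Consider a quantum channel with input space $\mathbb C^n$ and Kraus operators $E_\alpha$. Following Duan, Severini, and Winter [7], we regard $S=\operatorname{span}\{E_\alpha^*E_\beta\}$ as its noncommutative confusability graph. For a classical channel whose confusability graph has $e$ edges we have $\dim S=n+2e$, and Turán's theorem provides $n^2/\dim S$ pairwise distinguishable inputs. With entanglement, the same rate is achievable for every quantum channel.

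**(1.7) Corollary.** *For a quantum channel with input dimension $n$ and $\dim S=k$, the entanglement-assisted zero-error classical capacity is at least $\log_2(n^2/k)$. The unassisted zero-error quantum capacity is at least $\log_2(n/k)$.*

The first bound is attained by the partial trace $\mathbb C^u\otimes\mathbb C^w\to\mathbb C^u$, for which $n^2/k=u^2$. The second improves the rate $\log_2(n/k^2)$ that follows from [13]. For Pauli errors, entanglement-assisted codes can be constructed algebraically [4]; here the errors are arbitrary.

## 2. The Idea of the Proof. Zeros of Symmetric Systems

Up to scaling, (1.2.2) and the orthonormality conditions form a homogeneous system of quadratic equations with a large symmetry group. In this section we show that such a system has a nontrivial solution if two random matrices attached to it are small. In Section 3 we put an arbitrary space of forms into a position in which these matrices can be estimated. The proofs are completed in Section 4.

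We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and $\top$ for the adjoint of a real-linear map. We begin with two standard facts. The second is Pisier's inequality [15].

**(2.1) Lemma.** *Let $H,H'$ be Euclidean spaces and let $\Phi$ be a seminorm on $H'$. Let $g,g'$ be independent standard Gaussian vectors in $H$, and let $y$ be a standard Gaussian vector in $H'$.*

(a) *For a linear map $T:H\to H'$ we have $\mathbb E\Phi(Tg)\le\|T\|\,\mathbb E\Phi(y)$.*

(b) *For a locally Lipschitz map $\varphi:H\to H'$ whose derivative grows at most polynomially,*

$$\mathbb E\Phi\big(\varphi(g)-\mathbb E\varphi(g)\big)\le\tfrac\pi2\,\mathbb E\Phi\big(D\varphi(g)g'\big).$$

*Proof.* The vector $\|T\|y$ is distributed as the sum of $Tg$ and an independent centered Gaussian vector. So (a) follows from Jensen's inequality.

The left side of (b) is at most $\mathbb E\Phi(\varphi(g)-\varphi(g'))$. Integrate the derivative of $\varphi$ along the path $g\cos\theta+g'\sin\theta$, $0\le\theta\le\pi/2$. For each $\theta$, the position and velocity on this path are independent standard Gaussian vectors, which gives (b). ∎

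Let $H\neq0$ be a real Euclidean space. Let $\mathcal M$ be a linear space of symmetric operators on $H$, with the inner product $\operatorname{Tr}ZZ'$. For $v\in H$ define

$$J_v:\mathcal M\to H,\qquad J_vZ=Zv.$$

The map $J_v$ depends linearly on $v$, and $J_v^\top w=J_w^\top v$. The quadratic map $\Psi(v)=J_v^\top v\in\mathcal M$ vanishes exactly when $\langle Zv,v\rangle=0$ for all $Z\in\mathcal M$.

Let $g\in H$ and $Y\in\mathcal M$ be standard Gaussian vectors. Then $\mathbb EJ_g^\top J_g=I$. Put

$$\alpha=\mathbb E\|Y\|,\qquad \beta=\mathbb E\|J_g^\top J_g-I\|.$$

**(2.2) Proposition.** *Suppose that a compact group $\Gamma$ of orthogonal transformations of $H$ preserves $\mathcal M$ under conjugation and fixes no nonzero element of $\mathcal M$. If $\alpha,\beta\le1/500$, then $\Psi(v)=0$ for some $v\ne0$.*

*Proof.* We may assume that $-I\in\Gamma$. We look for a solution of the form $v=g+Zg$ with $Z\in\mathcal M$, that is, for a fixed point in $Z$ of the map

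$$F(g,Z)=Z-\tfrac12\Psi(g+Zg).$$

Let $\mathcal G\subset H\times\mathcal M$ be the set of pairs $(g,Z)$ satisfying

$$\|J_g^\top J_g-I\|\le0.1,\qquad\|Z\|\le0.1,\qquad\|J_{Zg}\|\le0.1.$$

*Step 1: $F$ is Lipschitz on $\mathcal G$.* Take $(g_1,Z_1),(g_2,Z_2)\in\mathcal G$ and put $w_i=Z_ig_i$. Let $\Delta$ denote the value at the first pair minus the value at the second. We have $\|J_{g_i}\|\le1.05$ and $\Delta w=J_{g_1}\Delta Z+Z_2\Delta g$. Hence

$$|\Delta w|\le1.05|\Delta Z|+0.1|\Delta g|.$$

From $\Psi(g+w)=\Psi(g)+2J_g^\top w+\Psi(w)$ we get the identity

$$\Delta F=(I-J_{g_1}^\top J_{g_1})\Delta Z-\Big(\tfrac12J_{g_1+g_2}^\top+J_{g_1}^\top Z_2+J_{w_2}^\top\Big)\Delta g-\tfrac12J_{w_1+w_2}^\top\Delta w.$$

Therefore $|\Delta F|\le0.205|\Delta Z|+1.265|\Delta g|$, and so

$$|\Delta F|^2\le\tfrac14|\Delta Z|^2+4|\Delta g|^2.\tag{2.2.1}$$

This holds for any two points of $\mathcal G$, however far apart.

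*Step 2: a fixed point for every $g$.* By Kirszbraun's theorem [11], a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. So $F|_{\mathcal G}$ has an extension $\widetilde F$ that satisfies (2.2.1) on all of $H\times\mathcal M$.

Under the action $(g,Z)\mapsto(\gamma g,\gamma Z\gamma^{-1})$ of $\Gamma$, the set $\mathcal G$ is invariant and $F$ is equivariant. By averaging over $\Gamma$ we may assume that $\widetilde F$ is equivariant as well.

For every $g$ the contraction $\widetilde F(g,\cdot)$ has a unique fixed point $Z(g)$. By (2.2.1),

$$|Z(g_1)-Z(g_2)|\le4|g_1-g_2|.$$

By uniqueness, $Z(\gamma g)=\gamma Z(g)\gamma^{-1}$. Hence $\mathbb EZ(g)$ is fixed by $\Gamma$, and so it is zero. Also $Z(-g)=Z(g)$, so the vector $w(g)=Z(g)g$ has mean zero.

*Step 3: with positive probability the fixed point lies in $\mathcal G$.* Lemma 2.1 gives

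$$\mathbb E\|Z(g)\|\le\tfrac\pi2\cdot4\alpha=2\pi\alpha.$$

Next we apply Lemma 2.1(b) to $w(g)$ and the seminorm $w\mapsto\|J_w\|$. We have

$$Dw(g)g'=Z(g)g'+\big(DZ(g)g'\big)g,$$

and $\mathbb E\|J_g\|\le\sqrt{1+\beta}\le2$. Conditioning on $g$ and using Lemma 2.1(a), we obtain

$$\mathbb E\|J_{Z(g)g'}\|\le2\,\mathbb E\|Z(g)\|\le4\pi\alpha,\qquad \mathbb E\|J_{(DZ(g)g')g}\|\le4\,\mathbb E\|J_{Yg}\|,$$

where $Y$ is independent of $g$. Conditioning on $Y$ and using Lemma 2.1(a) again gives $\mathbb E\|J_{Yg}\|\le2\alpha$. Thus

$$\mathbb E\|J_{w(g)}\|\le\tfrac\pi2(4\pi+8)\alpha\le33\alpha.$$

By Markov's inequality, the probability that $(g,Z(g))\notin\mathcal G$ is at most $10(\beta+7\alpha+33\alpha)<1$.

Choose $g\ne0$ with $(g,Z(g))\in\mathcal G$. At this point $\widetilde F=F$, so $v=g+Z(g)g$ satisfies $\Psi(v)=0$. Since $\|Z(g)\|\le0.1$, we have $v\ne0$. ∎

## 3. Balanced Position in the Space of Quadratic Forms

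We equip Hermitian matrices with the inner product $\operatorname{tr}PP'$. If $P_0,\dots,P_l$ is an orthonormal basis of a real space of Hermitian matrices, then $\sum P_b^2$ does not depend on the basis. Barvinok and Rudelson [3] used the norm of this matrix in a sufficient condition for the solvability of quadratic equations.

For a $K$-dimensional space of $n\times n$ matrices the norm is at least $K/n$, and it can be of order $K$. We show that the lower value can always be reached, up to a constant, by restricting to a subspace and changing coordinates. The variational method goes back to Kempf and Ness [10]; compare also Forster [8].

**(3.1) Proposition.** *Let $L$ be a real space of Hermitian $n\times n$ matrices with $I\in L$ and $\dim L\le K$. Then there is an injective linear map $T:\mathbb F^m\to\mathbb F^n$, $m\ge n/2$, such that $T^*LT$ has an orthonormal basis $P_0,\dots,P_l$ in which $P_0$ is a positive multiple of $T^*T$ and*

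$$\Big\|\sum_{b=0}^lP_b^2\Big\|\le\frac{6K}n,\qquad\|P_0\|^2\le\frac6n.$$

*Proof.* Put $h=2K/n$. For a subspace $E\subset\mathbb F^n$, let $L|_E$ be the space of restrictions to $E$ of the forms in $L$. Choose $E$ to maximize

$$h\dim_{\mathbb F}E-\dim L|_E.$$

The value at $\mathbb F^n$ is at least $K$, so $m=\dim E\ge K/h=n/2$. By maximality, if $E'\subset E$ has codimension $j$, then

$$\dim\ker\big(L|_E\to L|_{E'}\big)\le hj.\tag{3.1.1}$$

In particular, $K'=\dim L|_E\le hm$.

Identify $E$ with $\mathbb F^m$ and fix an orthonormal basis $R_1,\dots,R_{K'}$ of $L|_E$. For an invertible $m\times m$ matrix $T$ with $\|T\|\le1$, let $G(T)$ be the Gram matrix of the matrices $T^*R_iT$. Put

$$\Phi(T)=\ln\det G(T)+K\ln|T^*T|^2-12h\ln|\det T|.$$

We first show that $\Phi$ attains its minimum. Let $\tau_1\le\dots\le\tau_m\le1$ be the singular values of $T$, and let $e_1,\dots,e_m$ be corresponding orthonormal eigenvectors of $TT^*$. Put $E_j=\operatorname{span}(e_{j+1},\dots,e_m)$. For every $R\in L|_E$,

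$$|T^*RT|^2=\sum_{s,s'}\tau_s^2\tau_{s'}^2|e_s^*Re_{s'}|^2\ge\tau_{j+1}^4\,\big|R|_{E_j}\big|^2.$$

If $i>hj$, then by (3.1.1) the $i$th smallest eigenvalue of the quadratic form $R\mapsto|R|_{E_j}|^2$ is positive. Since Grassmannians are compact, this eigenvalue is at least some $c>0$ that does not depend on $T$. Taking $j=\lceil i/h\rceil-1$, we see that the $i$th smallest eigenvalue of $G(T)$ is at least $c\,\tau_{\lceil i/h\rceil}^4$.

The function $s\mapsto\ln\tau_{\lceil s\rceil}$ is nondecreasing and nonpositive. Therefore

$$\sum_{i=1}^{K'}\ln\tau_{\lceil i/h\rceil}\ge h\int_0^{K'/h}\ln\tau_{\lceil s\rceil}\,ds\ge h\ln|\det T|.$$

Also $|T^*T|^2\ge|\det T|^{4/m}$ and $K/m\le h$, so $K\ln|T^*T|^2\ge4h\ln|\det T|$. Altogether,

$$\Phi(T)\ge K'\ln c-4h\ln|\det T|.$$

The right side tends to infinity as $\det T\to0$, so a minimizer $T$ exists.

Let $P_0=T^*T/|T^*T|$, and complete it to an orthonormal basis $P_0,\dots,P_l$ of $T^*(L|_E)T$. For a unit vector $u$ and small $s\ge0$, the matrix $T(I-suu^*)$ is admissible. Passing to it replaces each $P\in T^*(L|_E)T$ by $P-s(uu^*P+Puu^*)+O(s^2)$. The derivative of $\Phi$ at $s=0$ is nonnegative, which means that

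$$-4\sum_{b=0}^l|P_bu|^2-4K|P_0u|^2+12h\ge0.$$

Since $3h=6K/n$, both bounds follow. ∎

To pass from this position to a bound on $\beta$, we need an estimate for Gaussian matrices.

**(3.2) Gaussian Matrices.** Let $X=\sum_{s=1}^Ng_sA_s$, where the $A_s$ are real matrices and the $g_s$ are independent standard Gaussian variables. Write $A(c)=\sum c_sA_s$ and put

$$\sigma(X)^2=\max\Big\{\Big\|\sum A_s^\top A_s\Big\|,\ \Big\|\sum A_sA_s^\top\Big\|\Big\},\qquad\nu(X)=\max_{|c|=1}|A(c)|.$$

Thus $\nu(X)^2$ is the norm of the covariance matrix of the entries of $X$. Bandeira, Boedihardjo, and van Handel [1] proved that

$$\mathbb E\|X\|\lesssim\sigma(X)+\nu(X)\ln^{3/2}D$$

whenever $X$ has at most $D$ rows and at most $D$ columns, $D\ge3$.

As a function of $g$, the norm $\|X\|$ is $\nu(X)$-Lipschitz. Gaussian concentration therefore gives, for at most $D$ such matrices $X_\ell$, which need not be independent,

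$$\mathbb E\max_\ell\|X_\ell\|\lesssim\max_\ell\sigma(X_\ell)+\max_\ell\nu(X_\ell)\ln^{3/2}D.\tag{3.2.1}$$

**(3.3) Lemma.** *Let $X_1,\dots,X_r$ be matrices as in (3.2), depending on the same variables $g_1,\dots,g_N$. Suppose that $r$, $N$, and the numbers of rows and columns are at most $D$, where $D\ge3$. Suppose that for some $\delta\le1$ each matrix satisfies*

$$\|\mathbb EX_\ell^\top X_\ell\|\le2,\qquad\|\mathbb EX_\ell X_\ell^\top\|\le\delta^2,\qquad\nu(X_\ell)\ln^{3/2}D\le\delta.$$

*Then $\mathbb E\max_\ell\|X_\ell^\top X_\ell-\mathbb EX_\ell^\top X_\ell\|\lesssim\delta$.*

A closely related estimate for a single matrix appears in [1]. We derive the form we need from (3.2.1).

*Proof.* By Lemma 2.1(b) it suffices to bound $\mathbb E\max_\ell\|X_\ell^\top X'_\ell\|$, where the prime denotes an independent copy.

Consider one of the matrices, $X=\sum g_sA_s$, and write $\nu=\nu(X)$. Let $W$ be the block column with blocks $X^\top A_s$, $1\le s\le N$. Given $X$, the matrix $X^\top X'$ is Gaussian, with

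$$\sigma(X^\top X')\le\delta\|X\|+\|W\|,\qquad\nu(X^\top X')\le\nu\|X\|.$$

By (3.2.1) we have $\mathbb E\max_\ell\|X_\ell\|\lesssim1$. Applying (3.2.1) conditionally, we get

$$\mathbb E\max_\ell\|X_\ell^\top X'_\ell\|\lesssim\delta+\mathbb E\max_\ell\|W_\ell\|.$$

Now $W=\sum_ug_uB_u$, where $B_u$ is the block column with blocks $A_u^\top A_s$. We estimate its parameters. First,

$$\Big\|\sum_uB_u^\top B_u\Big\|=\Big\|\sum_sA_s^\top\Big(\sum_uA_uA_u^\top\Big)A_s\Big\|\le2\delta^2.$$

Second, $|\sum c_uB_u|^2=\sum_s|A(c)^\top A_s|^2\le\delta^2|A(c)|^2$, so $\nu(W)\le\delta\nu$.

Third, $\sum_uB_uB_u^\top=BB^\top$, where $B$ is the block matrix $(A_u^\top A_s)_{s,u}$. For block vectors $x=(x_s)$ and $y=(y_u)$, let $x^i,y^j\in\mathbb R^N$ list the $i$th and $j$th coordinates of their blocks. By the Cauchy–Schwarz inequality,

$$\langle x,By\rangle=\sum_{i,j}\big\langle A(y^j)e_i,\,A(x^i)e_j\big\rangle\le\Big(\sum_j|A(y^j)|^2\Big)^{1/2}\Big(\sum_i|A(x^i)|^2\Big)^{1/2}\le\nu^2|x||y|.$$

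So $\|B\|\le\nu^2\le\delta$.

Thus $\sigma(W)\le\sqrt2\,\delta$. Since $W$ has at most $D^2$ rows, (3.2.1) gives $\mathbb E\max_\ell\|W_\ell\|\lesssim\delta$. ∎

## 4. Proofs and Final Remarks

*Proof of Theorem 1.2.* Put $t=rad$ and $f=\dim_{\mathbb R}\mathbb F$, and define $\eta>0$ by

$$\eta^2=\frac1n\Big(d(ra+\ln^3n)+\frac kd(a+\ln^3n)\Big).$$

We may assume that $\eta$ is smaller than any given absolute constant. In particular, $n$ is large and $t\le n$.

Apply Proposition 3.1 to $L=\operatorname{span}_{\mathbb R}(I,Q_1,\dots,Q_k)$ with $K=k+1$. We obtain $T$ and $P_0,\dots,P_l$ with

$$\|P_0\|^2\le6/n,\qquad\Big\|\sum_bP_b^2\Big\|\le12k/n.$$

*The system and its symmetries.* Let $H=\mathbb F^{m\times t}$, with the real inner product $\operatorname{Re}\operatorname{tr}V^*W$. We split each $V\in H$ into blocks $V_{\ell i}$ of size $m\times d$, according to the decomposition $\mathbb F^t=\mathbb F^r\otimes\mathbb F^a\otimes\mathbb F^d$.

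Let $\mathcal M$ consist of the operators

$$ZV=f^{-1/2}\Big(P_0VA_0+d^{-1/2}\sum_{b=1}^lP_bV\big(\operatorname{diag}(A_{b1},\dots,A_{br})\otimes I_d\big)\Big).\tag{4.0.1}$$

Here $A_0$ is a Hermitian $t\times t$ matrix with $\operatorname{tr}A_0=0$. The $A_{b\ell}$ are Hermitian $a\times a$ matrices with $\sum_\ell\operatorname{tr}A_{b\ell}=0$ for each $b$. These operators are symmetric, and

$$|Z|^2=|A_0|^2+\sum_{b,\ell}|A_{b\ell}|^2.$$

Let $\Gamma$ be the compact group of $t\times t$ matrices generated by

- the permutations of the $r$ diagonal blocks,
- the matrices $\operatorname{diag}(U_1,\dots,U_r)\otimes I_d$ with each $U_\ell$ unitary over $\mathbb F$,
- the matrices $I_{ra}\otimes U$ with $U$ unitary over $\mathbb F$.

It acts on $H$ by right multiplication and preserves $\mathcal M$. Only scalar matrices commute with $\Gamma$. The $P_b$ are linearly independent and their right-hand coefficients in (4.0.1) are traceless, so $\Gamma$ fixes no nonzero element of $\mathcal M$.

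*The estimate of $\alpha$.* By Lemma 2.1(a), dropping the trace conditions can only increase $\alpha$. Hence

$$\alpha\le\|P_0\|\,\mathbb E\|G_0\|+d^{-1/2}\,\mathbb E\max_\ell\|Y_\ell\|,\qquad Y_\ell=\sum_{b=1}^lP_b\otimes G_{b\ell},$$

where $G_0$ and $G_{b\ell}$ are independent standard Gaussian Hermitian matrices of sizes $t$ and $a$. The first term is $O(\sqrt{t/n})$.

For the second term we compare moments, following Buchholz [5] and Haagerup and Thorbjørnsen [9]. Wick's formula gives

$$\mathbb E\operatorname{tr}Y_\ell^{2p}=\sum_\pi\omega(\pi)\operatorname{tr}P(\pi).$$

Here $\pi$ runs over the pairings of $\{1,\dots,2p\}$, and $P(\pi)$ is the sum of the products $P_{b_1}\cdots P_{b_{2p}}$ over all index sequences that are constant on the pairs of $\pi$. The weights $\omega(\pi)$ are nonnegative, because $\mathbb E\,G_{ij}G_{i'j'}\ge0$ for the entries of a standard Gaussian Hermitian $a\times a$ matrix $G$. Their sum is $\mathbb E\operatorname{tr}G^{2p}\le a\,(C(a+p))^p$.

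To bound $P(\pi)$, attach an auxiliary tensor factor $\mathbb F^l$ to each pair of $\pi$. Then $P(\pi)$ is a product of $2p$ operators. Up to the order of tensor factors, each is the block row or block column $(P_1,\dots,P_l)$ tensored with an identity, and so has norm at most $\sqrt{12k/n}$. Thus $\|P(\pi)\|\le(12k/n)^p$.

Taking $p=\lceil\ln n\rceil$, we obtain

$$\mathbb E\max_\ell\|Y_\ell\|\lesssim(rma)^{1/(2p)}\sqrt{k(a+p)/n}\lesssim\sqrt{k(a+\ln n)/n}.$$

Therefore $\alpha\lesssim\eta$.

*The estimate of $\beta$.* For $V\in H$ and $1\le\ell\le r$, define a real-linear map $X_\ell(V):\mathbb F^{t\times d}\oplus\mathbb F^{l\times a}\to\mathbb F^{m\times d}$ by

$$X_\ell(V)(S,x)=f^{-1/2}\Big(P_0VS+d^{-1/2}\sum_{b=1}^l\sum_{i=1}^ax_{bi}P_bV_{\ell i}\Big).$$

Write $X_\ell=X_\ell(g)$ for a standard Gaussian $g\in H$.

For $Z$ as in (4.0.1), the block $(Zg)_{\ell j}$ equals $X_\ell\,\xi_{\ell j}$. Here $\xi_{\ell j}=(S,x)$, where $S$ is the $(\ell,j)$th block column of $A_0$ and $x_{bi}=(A_{b\ell})_{ij}$. We have $\sum_{\ell,j}|\xi_{\ell j}|^2=|Z|^2=\mathbb E|Zg|^2$. Consequently

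$$\|J_g^\top J_g-I\|\le\max_\ell\|X_\ell^\top X_\ell-\mathbb EX_\ell^\top X_\ell\|.$$

We check the three hypotheses of Lemma 3.3.

Since the $P_b$ are orthonormal, the two summands of $X_\ell(S,x)$ have second moments $|S|^2$ and $|x|^2$. So $\|\mathbb EX_\ell^\top X_\ell\|\le2$.

For $y\in\mathbb F^{m\times d}$, the components of $X_\ell^\top y$ are $f^{-1/2}g^*P_0y$ and $(fd)^{-1/2}\operatorname{tr}g_{\ell i}^*P_by$. Hence

$$\mathbb E|X_\ell^\top y|^2=t\,|P_0y|^2+\frac ad\sum_{b=1}^l|P_by|^2\le\Big(\frac{6t}n+\frac{12ka}{nd}\Big)|y|^2\lesssim\eta^2|y|^2.$$

Finally, the Hilbert–Schmidt norm of the real-linear map $X_\ell(V)$ satisfies

$$|X_\ell(V)|^2=d\,|P_0V|^2+\frac1d\sum_{b,i}|P_bV_{\ell i}|^2\le\Big(\frac{6d}n+\frac{12k}{nd}\Big)|V|^2.$$

So $\nu(X_\ell)^2\ln^3n\lesssim\eta^2$.

Since $l\le n^2$, all the dimensions involved are at most $n^4$. Lemma 3.3 applies with $\delta=C\eta$ and gives $\beta\lesssim\eta$.

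*Conclusion.* If $\eta$ is small enough, Proposition 2.2 provides a nonzero $W\in H$ with $\langle ZW,W\rangle=0$ for all $Z\in\mathcal M$.

Varying $A_0$, we find that $W^*P_0W$ is a scalar matrix. It is nonzero because $P_0$ is positive definite. Since $P_0$ is proportional to $T^*T$, a suitable multiple $V\in\mathbb F^{n\times t}$ of $TW$ has orthonormal columns.

Let $Q\in L$, and consider the Hermitian $a\times a$ matrices $M_\ell=(\operatorname{tr}V_{\ell i}^*QV_{\ell j})_{i,j}$. The matrix $T^*QT$ is a real linear combination of $P_0,\dots,P_l$. Hence $\sum_\ell\operatorname{tr}M_\ell A_\ell=0$ for all Hermitian $A_1,\dots,A_r$ with $\sum_\ell\operatorname{tr}A_\ell=0$. It follows that $M_1=\dots=M_r$ is a scalar matrix, which is (1.2.2). ∎

*Proof of Proposition 1.3.* Orthonormality gives $n\ge rad$.

Fix $V\in\mathbb F^{n\times rad}$ with orthonormal columns. Condition (1.2.2) says that each $Q_b$ is orthogonal to $VAV^*$ for all traceless Hermitian matrices $A=\operatorname{diag}(A_1,\dots,A_r)\otimes I_d$. The map $A\mapsto VAV^*$ is injective. So this imposes $ra(a+1)/2-1$ independent linear conditions on each $Q_b$ if $\mathbb F=\mathbb R$, and $ra^2-1$ if $\mathbb F=\mathbb C$. For $ra\ge2$ this number is at least $fra^2/4$ in both cases, where $f=\dim_{\mathbb R}\mathbb F$.

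The matrix $V$ ranges over a semialgebraic set of dimension at most $fnrad$. If every $k$-tuple of forms admits some $V$, a comparison of dimensions gives $fnrad\ge kfra^2/4$. That is, $n\ge ka/(4d)$. ∎

*Proof of Corollary 1.7.* The space $S$ is closed under adjoints, so it has a basis of $k$ Hermitian matrices. We use the criterion of Knill and Laflamme [12]: orthonormal vectors $\psi_i$ span a perfectly correctable code if and only if $(\langle\psi_i,Q\psi_j\rangle)_{i,j}$ is a scalar matrix for every $Q\in S$.

For $p$ uses of the channel, the parameters $n$ and $k$ become $n^p$ and $k^p$. If $n>k$, then $(n/k)^p$ eventually exceeds any fixed multiple of $\ln^3(n^p)$. For large $p$, Corollary 1.5 then gives a code of dimension at least $(n/k)^p/C$. This proves the second bound, which is trivial for $n\le k$.

For the first bound we may assume that $n^2>k$. For large $p$, Corollary 1.6 applied to $S^{\otimes p}$ gives $V_1,\dots,V_a$ with $a\ge(n/\sqrt k)^p/C$. Let the sender and receiver share the state $d^{-1/2}\sum_{c=1}^de_c\otimes e_c$. The sender applies the isometry $e_i\otimes e_c\mapsto V_ie_c$ to the message and her half of this state. The message $e_i$ becomes

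$$\psi_i=d^{-1/2}\sum_{c=1}^dV_ie_c\otimes e_c.$$

For $Q\in S^{\otimes p}$, the numbers $\langle\psi_i,(Q\otimes I)\psi_j\rangle=d^{-1}\operatorname{tr}V_i^*QV_j$ form a scalar matrix. So the receiver can recover an $a$-dimensional quantum message without error. By superdense coding, $a^2$ classical messages can be sent. Letting $p\to\infty$ gives the bound. ∎

**(4.1) States of Arbitrary Rank.** A tuple of states $X_1,\dots,X_r$ with mutually orthogonal ranges is determined by a common orthonormal eigenbasis, $n$ eigenvalues, and a partition of the basis. Such tuples therefore form a semialgebraic set of dimension at most $n(n+1)$. The states in a tuple are linearly independent, so equality of their images imposes $(r-1)k$ independent linear conditions on $(Q_1,\dots,Q_k)$. Hence generic forms admit no such tuple if $n(n+1)<(r-1)k$. This is the lower bound quoted after Corollary 1.4.

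**(4.2) What Remains Open.** The term $\ln^3n$ comes from (3.2.1), and it matters only when $a<\ln^3n$. We do not know whether it can be removed, that is, whether $n\ge C(rad+ka/d)$ always suffices. In particular, we have determined the quadratic Tverberg number only up to this factor. We have made no attempt to optimize $C$.
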